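# A phase transition in locally private inference for the Fréchet variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many users are needed to estimate the Fréchet variance of well-conditioned $m\times m$ positive definite matrices under local $\mu$-Gaussian differential privacy. With a trusted curator, or with the flat log-Euclidean metric, the root-$n$ rate holds in every dimension. The affine-invariant metric behaves very differently. First, consistent estimation from $n$ users is possible if and only if $n\mu^2\ge m^{2-o(1)}$, so this one number costs almost as much as the whole Fréchet mean. Second, the transition is abrupt. No polynomial rate is possible when $n\mu^2\le m^2/\log^3m$, while the root-$n$ rate and valid confidence intervals are available when $n\mu^2\gg m^2\log^2m$. The lower bound covers all sequentially interactive protocols and rests on a mixing estimate for products of orthogonal matrices. The upper bounds run gradient descent on complex matrices, where the privacy noise causes no bias.

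## 1 Introduction

Samples of symmetric positive definite matrices (SPDMs), such as diffusion tensors and covariance descriptors of images, are summarized by their Fréchet mean and Fréchet variance. The variance is the minimum value of the Fréchet function. It measures the heterogeneity of a population and underlies Fréchet analysis of variance (Dubey and Müller, 2019).

Such matrices often describe individuals, which has led to work on differential privacy (DP) on manifolds (Reimherr et al., 2021; Utpala et al., 2023). Jiang, Chang and Hu (2026) give private confidence sets for both the mean and the variance. They assume a trusted curator and leave open the local model, where each user randomizes before sending anything. Chang, Jiang and Hu (2026) then develop locally private inference for minimizers, including the mean, in fixed dimension.

For the variance, the basic question is whether one must first locate the mean. The mean has about $m^2/2$ coordinates and requires of order $m^2$ users, whereas the variance is a scalar. In the central model, and in flat space in the local model, the variance can be estimated with no dependence on the dimension.

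We show that this shortcut disappears under the affine-invariant metric. The table gives the mean absolute error for the normalized variance, with $\mu$ fixed.

| Model and metric | Number of users | Best error |
|---|---|---|
| central, affine-invariant | any | $O(n^{-1/2})$ |
| local, log-Euclidean | any | $O(n^{-1/2})$ |
| local, affine-invariant | $n\le m^{2-\gamma}$, $\gamma>0$ fixed | bounded away from $0$ |
| local, affine-invariant | $m^{2-o(1)}\le n\le m^2/\log^3m$ | tends to $0$, slower than any power of $m$ |
| local, affine-invariant | $n\ge Cm^2\log^2m$ | of order $n^{-1/2}$ |

The last three rows are our main result. They apply to every fixed bound on the eigenvalues, however tight. The lower bound also holds on the rotation group, so it does not depend on the sign of the curvature. The upper bound improves on evaluating the Fréchet function at a private mean, which needs of order $m^4$ users for the root-$n$ rate.

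The obstruction is noncommutativity. The squared distance between two matrices depends on traces of arbitrarily long alternating products. We hide one bit in such a product, with half of the factors common to most users and the other half drawn afresh for each remaining user. The bit changes the variance, but it stays invisible until almost $m^2$ bits about the common factors have been published.

Locally private estimation of functionals has been studied for quadratic functionals (Butucea et al., 2023), pairwise statistics (Ghazi et al., 2023) and functionals of discrete distributions (Issartel, 2026). We know of no earlier dimension-dependent lower bound for a Fréchet variance in this model. Our proofs borrow several ideas.

- Hiding a bit in a cycle comes from streaming lower bounds (Verbin and Yu, 2011; Li and Woodruff, 2016), which are nearly linear in the matrix size.
- Our second-moment identity follows the analysis of interleaved group products by Gowers and Viola (2019). Arunachalam et al. (2023) prove a square-root communication bound for the trace of four unitary matrices. Joseph et al. (2020) connect communication complexity with local privacy. We need a nearly quadratic bound and prove it directly.
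- Removing bias with imaginary Gaussian noise goes back to Stefanski (1989).
- Our stability argument uses the contraction behind the matrix power means of Lim and Pálfia (2012).

Section 2 fixes the model, Section 3 states the results, and Section 4 gives the confidence interval. Section 5 lists what remains open. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Basic Settings

Let $S_m^+$ be the space of real $m\times m$ SPDMs with the affine-invariant distance
$$\rho^2(S,X)=\operatorname{tr}\log^2(S^{-1}X).$$
It is a Hadamard manifold, with Riemannian logarithm $\log_SX=S\log(S^{-1}X)$ (Bhatia, 2007). We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

Let $\mathrm{Sym}_{\mathbb C}$ be the space of complex matrices with $S^\top=S$. A standard Gaussian element of $\mathrm{Sym}_{\mathbb C}$ has independent real and imaginary parts, each standard Gaussian for the Frobenius inner product on real symmetric matrices.

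### 2.2 Fréchet Variance on the SPDM Space

**Definition 1.** For a law $P$ on $S_m^+$, let $F(S)=\mathbb E_P\,\rho^2(S,X)$. The Fréchet mean $\eta$ is the minimizer of $F$, the Fréchet variance is $V=F(\eta)$, and the normalized variance is $v=V/m$.

**Assumption 1.** For a fixed, known $b>0$, the law $P$ is supported on $\mathcal X_m=\{X: e^{-b}I\preceq X\preceq e^bI\}$.

The set $\mathcal X_m$ is closed, geodesically convex and contained in the ball of radius $b\sqrt m$ about $I$. Hence $\eta\in\mathcal X_m$ and $0\le v\le b^2$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $b$.

### 2.3 Local Differential Privacy

A kernel $Q(\cdot\mid x)$ satisfies local $\mu$-Gaussian differential privacy (GDP) if, for all $x,x'$, testing $Q(\cdot\mid x)$ against $Q(\cdot\mid x')$ is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$ (Dong et al., 2022). Adding Gaussian noise of standard deviation $\Delta/\mu$ per coordinate to a map whose range has Euclidean diameter at most $\Delta$ gives such a kernel.

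**Definition 2.** A local protocol starts from public randomness $Z_0$. For $i=1,\dots,n$, user $i$ holds an independent draw $X_i\sim P$ and releases $Z_i\sim Q_i(\cdot\mid X_i,Z_0,\dots,Z_{i-1})$. The kernel $Q_i$ must be $\mu$-GDP in $X_i$ for every history. Messages lie in standard Borel spaces.

We take $0<\mu\le1$ and assume that the effective sample size $\tilde n=n\mu^2$ is at least $2$. The minimax risk is
$$\mathcal R=\inf_{\text{protocols},\ \hat v}\ \sup_P\ \mathbb E\,|\hat v-v|,$$
where $P$ ranges over the laws in Assumption 1. Pure $\varepsilon$-local DP implies local GDP with $\mu=O(\varepsilon)$, so our lower bounds cover it too.

By Blackwell's theorem, the $f$-divergences between two outputs of a $\mu$-GDP kernel are at most those of the Gaussian pair (Dong et al., 2022). By joint convexity, any two mixtures $Q',Q''$ of its outputs are equivalent measures and satisfy
$$\int\Big(\frac{dQ'}{dQ''}\Big)^2dQ''\le e^{\mu^2},\qquad \int\Big(\frac{dQ'}{dQ''}-1\Big)^4dQ''\le C\mu^4.\tag{1}$$

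## 3 Theoretical Results

### 3.1 Dimension-free benchmarks

The following two facts use standard tools and serve for comparison; see Le Gouic et al. (2023) and Ghazi et al. (2023) for related arguments.

**Proposition 1.**

(a) On any Hadamard manifold, for data in a known ball of radius $r$, there is a centrally $\mu$-GDP estimator of $V$ with mean absolute error at most $Cr^2\{n^{-1/2}+(n\mu)^{-1}\}$.

(b) If $\rho$ is replaced by the log-Euclidean distance $\|\log S-\log X\|_F$, then $\mathcal R\le C\tilde n^{-1/2}$ for every $m$.

### 3.2 Lower bound

**Theorem 1 (Lower Bound for Local DP Fréchet Variance).** There is $C$ such that, if $m\ge C$ and $L:=m^2/\tilde n\ge\log^3m$, then
$$\mathcal R\ \ge\ g:=\frac1C\exp\Big(-\frac{C\log m}{\log L}\Big).$$
Moreover, consider any interval computed from a local protocol that covers $v$ with probability at least $1-\alpha$ for every $P$. For some $P$, its length is at least $g$ with probability at least $1-2\alpha-Cm^{-1/2}$.

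Both statements also hold on $SO(m)$ with its bi-invariant Frobenius metric, for data whose rotation angles are at most $b<\pi/2$.

**Remark 1 (Cost of the mean).** For large $m$, random sign matrices provide $e^{cm^2}$ symmetric matrices $A$ with $\|A\|\le b$ and mutual Frobenius distances at least $c\sqrt m$. The law $(1-p)\delta_I+p\,\delta_{\exp A}$ has mean $\exp(pA)$. By (1), for $p\le1/2$ any two such laws give transcripts with Kullback–Leibler divergence at most $C\tilde np^2$. Since $\rho$ dominates the log-Euclidean distance, Fano's inequality gives
$$\sup_P\mathbb E\rho^2(\hat\eta,\eta)/m\ge c\min(1,m^2/\tilde n).$$
Now $F(\hat\eta)-V\ge\rho^2(\hat\eta,\eta)$. So evaluating $F/m$ at an estimate of the mean has bias of at least this order, which exceeds $\tilde n^{-1/2}$ unless $\tilde n\gtrsim m^4$.

### 3.3 Local DP Estimation of Fréchet Variance

Put
$$G(S,X)=S\log(S^{-1}X),\qquad \psi(S,X)=m^{-1}\operatorname{tr}\log^2(S^{-1}X).\tag{2}$$
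Both maps extend holomorphically in $S$ to a complex neighbourhood of $\mathcal X_m$. We run noisy gradient descent in that neighbourhood, with complex Gaussian noise. This noise is invariant under multiplication by $e^{i\theta}$, so a holomorphic function of it averages to its value at zero. The iterates need not approach $\eta$, and yet the Fréchet function at the last iterate is nearly unbiased for $V$.

---

**Algorithm 1: Local DP Fréchet Variance Estimation**

**Input:** budget $\mu$; step size $h$; number of rounds $J$; maps $G,\psi$; query sets $\mathcal U_0,\dots,\mathcal U_J\subset\mathrm{Sym}_{\mathbb C}$ containing $I$; constants $B_j$ bounding $\|G\|$ and $|\psi|$ on $\mathcal U_j\times\mathcal X_m$.

**Output:** estimate $\hat v$.

1. **Set** $S_0=I$ and form $J$ batches of $n_b=\lfloor n/(2J)\rfloor$ users.
2. **For** $j=1,\dots,J$:
   - Each user $i$ in batch $j$ releases $G(S_{j-1},X_i)+2B_{j-1}\sqrt m\,\mu^{-1}\Gamma_i$, with $\Gamma_i$ standard Gaussian in $\mathrm{Sym}_{\mathbb C}$.
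   - Let $S_j$ be $S_{j-1}$ plus $h$ times the average message. If $S_j\notin\mathcal U_j$, reset $S_j=I$.
3. Each of the remaining $n'\ge n/2$ users **releases** $\operatorname{Re}\psi(S_J,X_i)+\mathcal N(0,4B_J^2/\mu^2)$.
4. **Return** the average $\hat v$ of these $n'$ messages.

---

Every user sends one message through a Gaussian mechanism calibrated to the diameter of its range. Algorithm 1 is therefore a local $\mu$-GDP protocol.

### 3.4 Consistency and asymptotic normality

Let $\hat s^2$ be the sample variance of the messages in step 3.

**Theorem 2 (Root-$n$ Rate and Asymptotic Normality).** There is $C$ such that, if $\tilde n\ge Cm^2\log\tilde n$, then Algorithm 1 with the maps (2) and the tuning of Section 4 satisfies
$$\sup_P\mathbb E|\hat v-v|\le C\Big(\frac1{\sqrt{\tilde n}}+\frac{m\log\tilde n}{\tilde n}\Big).$$
If $m\log\tilde n/\sqrt{\tilde n}\to0$, then $\sqrt{n'}(\hat v-v)/\hat s\rightsquigarrow\mathcal N(0,1)$, uniformly in $P$.

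With fewer than $m^2$ users the noise leaves the domain of holomorphy. Polynomial approximations of (2) have no such restriction.

**Theorem 3 (Consistency).** For every $\varepsilon>0$ there are $\gamma>0$ and $m_0$, depending only on $\varepsilon$ and $b$, such that $\mathcal R\le\varepsilon$ whenever $m\ge m_0$ and $\tilde n\ge m^{2-\gamma}$.

**Corollary 1 (Phase Transition).** Let $m\to\infty$, with $n$ and $\mu$ depending on $m$.

(a) $\mathcal R\to0$ if and only if $\liminf\,\log\tilde n/\log m\ge2$.

(b) If $\tilde n\le m^2/\log^3m$, then $\mathcal R\ge\exp(-C\log m/\log\log m)$.

(c) If $\tilde n\ge Cm^2\log^2m$, then $c\tilde n^{-1/2}\le\mathcal R\le C\tilde n^{-1/2}$.

## 4 Implementation

For Theorem 2, every $\mathcal U_j$ is the neighbourhood $\mathcal U$ defined in Appendix B.2. The bound $B_j=B$ and the step size $h$ depend only on $b$, and $J=\lceil C\log\tilde n\rceil$. Each user computes one matrix logarithm. The standard error comes from messages already released, so no budget is set aside for it.

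**Corollary 2 (Asymptotic Confidence Interval).** If $m\log\tilde n/\sqrt{\tilde n}\to0$, the interval
$$\hat v\pm z_{1-\alpha/2}\,\hat s/\sqrt{n'}$$
has coverage tending to $1-\alpha$ uniformly in $P$, and length $O_{\mathbb P}(\tilde n^{-1/2})$.

## 5 Concluding remarks

Under local privacy, the choice between the two usual metrics on SPDMs changes the cost of estimating dispersion from a dimension-free number of users to nearly $m^2$. Under central privacy there is no such gap.

Several questions remain. Parts (b) and (c) of Corollary 1 leave a window of width $\log^5m$. Theorem 3 identifies the threshold for consistency but not the slow rate in Theorem 1. The lower bound applies to the whole geodesic ball of radius $b\sqrt m$, while the upper bounds use the eigenvalue bound. Finally, we do not treat protocols that query the same user repeatedly.

## Appendix A. Proof of Theorem 1

### A.1 Mixing of interleaved products

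For $A,M\in O(N)^k$ write
$$\Pi=M_kA_k\cdots M_1A_1 .$$
Throughout, $A$ is Haar distributed and independent of $M$. Densities are taken with respect to Haar measure.

**Lemma A.1.** There are absolute constants $N_0,k_0$ with the following property. Suppose that
$$N\ge N_0,\qquad k_0\le k\le N,\qquad N\le w\le(N/32)^2,\qquad(8\sqrt w/N)^k\le N^{-12}.$$
If $M$ has density at most $e^w$ and $x$ is a unit vector, then the law of $(A,\Pi x)$ is within $N^{-5}$ in total variation of the product of Haar measure and the uniform law on the sphere.

*Proof.* Let $\pi_\ell$ be the representation of $O(N)$ on spherical harmonics of degree $\ell$, with dimension $d_\ell$ and character $\chi_\ell$. Let $\mathsf P_\ell$ be the Gegenbauer polynomial with $\mathsf P_\ell(1)=1$. We use the following standard facts (Atkinson and Han, 2012, Chapter 2).

- The representation $\pi_\ell$ is absolutely irreducible, and $d_\ell\le\binom{N+\ell-1}{\ell}$ is strictly increasing in $\ell$.
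- There are unit vectors $z_x$ with $\pi_\ell(O)z_x=z_{Ox}$ and $\langle z_x,z_{x'}\rangle=\mathsf P_\ell(\langle x,x'\rangle)$.
- The chi-squared divergence of a law $\lambda$ from the uniform law is $\sum_{\ell\ge1}d_\ell\iint\mathsf P_\ell(\langle x,x'\rangle)\,d\lambda\,d\lambda$.
- $\mathsf P_\ell(t)=\mathbb E(t+i\sqrt{1-t^2}\,y)^\ell$, where $y$ is a coordinate of a uniform point on $S^{N-2}$.

*Step 1: second moment.* Let $M'$ be an independent copy of $M$ and put $W_j=M_j^\top M_j'$. The tuple $(W_j)$ has density at most $e^w$. By Schur's lemma, the Haar average of $\pi_\ell(O^\top WO)$ over $O$ is $a_\ell(W)$ times the identity, where
$$a_\ell(W)=\chi_\ell(W)/d_\ell=\mathbb E\,\mathsf P_\ell(\langle u,Wu\rangle)$$
and $u$ is uniform on the sphere.

Consider the chi-squared divergence from uniform of the law of $\Pi x$ given $A$. Averaging over $A_k,\dots,A_1$ in that order shows that its expectation is
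$$\sum_{\ell\ge1}d_\ell\,\mathbb E\prod_{j=1}^ka_\ell(W_j).\tag{3}$$
It suffices to bound (3) by $N^{-10}$.

*Step 2: character bounds.* Put $\beta=4\sqrt w/N\le1/8$, and call $W$ good if $|\operatorname{tr}W|\le\beta N$. Fix a good $W$. Let $t=\langle u,Wu\rangle$ and $\zeta=\{t^2+(1-t^2)y^2\}^{1/2}\in[0,1]$, with $y$ independent of $u$. Then $|a_\ell(W)|\le\mathbb E\zeta^\ell$.

The variable $t$ is a 2-Lipschitz function of $u$ with mean $\operatorname{tr}W/N$, and $\zeta\le|t|+|y|$. Concentration on the sphere gives an absolute $C_1\ge1$ such that
$$\mathbb E\zeta^\ell\le\big(\beta+C_1\sqrt{\ell/N}\big)^\ell.\tag{4}$$

For large $\ell$ we use negative moments. Since $|\operatorname{tr}W|\le N/8$, each of $I\pm(W+W^\top)/2$ is positive semidefinite with at least $N/4$ eigenvalues that are at least $1/2$. So each of $1\pm t$ is at least half of a $\mathrm{Beta}(q/2,(N-q)/2)$ variable with $q\ge N/4$. For $a=\lfloor N/16\rfloor$, the moment of order $-a$ of that variable is
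$$\prod_{i=1}^a\frac{N/2-i}{q/2-i}\le8^a .$$
Likewise $\mathbb E(1-y^2)^{-a}\le8^a$. Since $1-\zeta^2=(1-t^2)(1-y^2)$, we get $\mathbb E(1-\zeta^2)^{-a}\le2\cdot128^a$. Using $\zeta^\ell\le e^{-\ell(1-\zeta^2)/2}$ and $e^{-z}\le(a/ez)^a$,
$$\mathbb E\zeta^\ell\le2(6N/\ell)^a.\tag{5}$$

*Step 3: all $W_j$ good.* Let $\ell_0=\lfloor N/(64C_1^2)\rfloor$, and take $N_0$ and $k_0$ large. We bound $d_\ell\prod_j|a_\ell(W_j)|$ in three ranges.

- For $\ell\le\ell_0$, use $d_\ell\le(2eN/\ell)^\ell$ and (4). The term is at most
$$\{2eN(2\beta)^k\}^\ell+\{8eC_1^2(4C_1^2\ell/N)^{k/2-1}\}^\ell .$$
The first brace is at most $2eN^{-11}$. The second is at most $N^{-11}$ when $\ell\le\sqrt N$, and at most $1/2$ otherwise.
- For $\ell_0<\ell\le36N$, we have $\mathbb E\zeta^\ell\le\mathbb E\zeta^{\ell_0}\le4^{-\ell_0}$ and $d_\ell\le(37e)^N$. The term is at most $e^{-N}$.
- For $\ell>36N$, we have $d_\ell\le(\ell/N)^{2N}$, and (5) gives $\mathbb E\zeta^\ell\le(N/\ell)^{N/40}$. The term is at most $(N/\ell)^N$.

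The total is $O(N^{-11})$.

*Step 4: some $W_j$ not good.* Under Haar measure, $\mathbb E(\operatorname{tr}W)^j$ is the dimension of the invariants in $(\mathbb R^N)^{\otimes j}$. These are spanned by pairings, so the moments of the trace are at most those of $\mathcal N(0,1)$. Thus $W$ fails to be good with Haar probability at most $2e^{-8w}$, and some $W_j$ fails with probability at most $2ke^{-7w}$.

The dimensions $d_\ell\le e^w$ sum to at most $e^{2w}$, and $|a_\ell|\le1$. These degrees therefore contribute at most $2ke^{-5w}$ on this event. For $d_\ell>e^w$, the Haar identity $\mathbb E\chi_\ell^2=1$ gives $\mathbb E\prod_j|a_\ell(W_j)|\le e^wd_\ell^{-k}$. These degrees contribute at most $\sum_{d>e^w}d^{2-k}\le e^{-w}$. Since $w\ge N$, (3) is at most $N^{-10}$. ∎

Now let $N=2s$ be even. For $\xi=\pm1$, let $\lambda_{M,\xi}$ be the law of $(A,Y)$, where
$$Y=\Pi\,(\xi I_s\oplus O)$$
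and $O$ is an independent Haar element of $O(s)$. Let $\lambda_0$ be Haar measure on $O(N)^{k+1}$.

**Lemma A.2.** Suppose that
$$N\ge2N_0,\qquad k_0\le k\le N/2,\qquad N\le w\le(N/128)^2,\qquad(24\sqrt w/N)^k\le N^{-12},$$
and put $\tau=17N^{-4}$. For every measurable $f$ with $|f|\le1$, the set
$$\{M:|\lambda_{M,\xi}f-\lambda_0f|>2\tau\}$$
has Haar measure at most $2e^{-w}$.

*Proof.* Let $M$ have a density $\varphi\le e^w$. We first show that $\mathbb E\lambda_{M,\xi}$ is within $\tau$ of $\lambda_0$ in total variation, by exposing the first $s$ columns of $\Pi$ one at a time.

Fix $0\le i<s$. Let $\mathcal F_i$ record the images of the basis vectors $e_1,\dots,e_i$ under all partial products $A_1,\ M_1A_1,\ A_2M_1A_1,\dots,\Pi$. Write $\mathbb E_0$ for expectation when $M$ is Haar. In that case, given $\mathcal F_i$, the $2k$ factors are independent and uniform subject to mapping each recorded frame to the next. After choosing bases of the orthogonal complements, their restrictions are independent Haar elements of $O(N-i)$.

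Under the actual law, the conditional density relative to this one is $\varphi(M)/\mathbb E_0[\varphi\mid\mathcal F_i]$. So the restricted $A_j$ remain Haar and independent of the restricted $M_j$. The denominator is below $e^{-w}$ with probability at most $e^{-w}$. Outside that event, Lemma A.1 applies with $N-i$ and $2w$.

It follows that, given $(A,\mathcal F_i)$, the law of $\Pi e_{i+1}$ is on average within $(N/2)^{-5}+e^{-w}$ of the uniform law on unit vectors orthogonal to $\Pi e_1,\dots,\Pi e_i$. By convexity, the same holds given only $(A,\Pi e_1,\dots,\Pi e_i)$. Summing over $i$, the joint law of $A$ and the first $s$ columns of $\Pi$ is within $\tau$ of uniform. Given these, $Y$ is a uniform completion of $\xi$ times those columns. This proves the claim.

If $\{M:\lambda_{M,\xi}f-\lambda_0f>2\tau\}$ had Haar measure at least $e^{-w}$, conditioning on it would contradict the claim. The same applies to $-f$. ∎

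### A.2 The hard distributions

Put $K=k+1$ and $N=2\lfloor m/(4K)\rfloor$, so that $2KN\le m$. For $U\in O(KN)$ define
$$X(U)=\exp\left\{b\begin{pmatrix}0&U^\top\\U&0\end{pmatrix}\right\}\oplus I_{m-2KN}\ \in\mathcal X_m .$$
Conjugate by $\operatorname{diag}(I,U)$ and diagonalize $U'^\top U$. The pair $X(U),X(U')$ then splits into $2\times2$ blocks, one for each eigenvalue $e^{i\omega}$ of $U'^\top U$. On such a block, $X(U)^{-1}X(U')$ has determinant $1$ and trace $2(\cosh^2b-\sinh^2b\cos\omega)$. Hence
$$\rho^2(X(U),X(U'))=\sum_\omega\phi(\omega),\qquad\phi(\omega)=2\operatorname{arccosh}^2(\cosh^2b-\sinh^2b\cos\omega).\tag{6}$$

We need the Fourier coefficients of $\phi$. Differentiation in $z$ verifies that
$$z^2=2\int_0^\infty\log\frac{\cosh u+\cosh z}{\cosh u+1}\,du.$$
Define $q(u)\in(0,1)$ by $q+q^{-1}=2(\cosh u+\cosh^2b)/\sinh^2b$. Then $\cosh u+\cosh^2b-\sinh^2b\cos\omega$ is a multiple of $|1-q(u)e^{i\omega}|^2$, with a factor free of $\omega$. Since $q$ is decreasing, for $l\ge1$,
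$$\hat\phi(l)=-\frac4l\int_0^\infty q(u)^l\,du\le-\frac4l\,q(1)^l .\tag{7}$$

Split $\mathbb R^{KN}$ into $K$ blocks and let $U_M=\operatorname{diag}(M_1,\dots,M_k,I_N)$. Let $U_{A,Y}^\top$ send

- block $K$ to block $1$ through $A_1$;
- block $j$ to block $j+1$ through $A_{j+1}$, for $j<k$;
- block $k$ to block $K$ through $Y^\top$.

The matrix $U_{A,Y}^\top U_M$ is block cyclic, and the product around the cycle is $Y^\top\Pi$. Its eigenvalues are therefore all the $K$th roots of the eigenvalues of $Y^\top\Pi$. Under $\lambda_{M,\xi}$ this product equals $\xi I_s\oplus O^\top$.

Let $E_\xi$ be the mean of $\rho^2(X(U_M),X(U_{A,Y}))$ under $\lambda_{M,\xi}$. It does not depend on $M$, and it is at most $4b^2m$. The contribution of $O$ is the same for both signs, and $\sum_{e^{iK\omega}=\xi}\phi(\omega)=K\sum_{j\in\mathbb Z}\xi^j\hat\phi(jK)$. Thus (6) and (7) give
$$\Delta:=E_{-}-E_{+}=-4sK\sum_{j\ge1\text{ odd}}\hat\phi(jK)\ \ge\ 8Nq(1)^K.\tag{8}$$

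Set $p=\Delta/(8b^2m)\le1/2$. Define the data distribution $P_{M,\xi}$ as follows. With probability $1-p$ the observation is $X(U_M)$. With probability $p$ it is $X(U_{A,Y})$, where $(A,Y)\sim\lambda_{M,\xi}$. Define $P_{M,0}$ in the same way with $\lambda_0$.

In any metric space,
$$(1-p)\rho^2(S,x)+p\rho^2(S,x')\ge p(1-p)\rho^2(x,x').$$
Also $F(X(U_M))=pE_\xi$. Hence $p(1-p)E_\xi\le V(P_{M,\xi})\le pE_\xi$. When $m\ge4K$ we have $N\ge m/(4K)$, so
$$\inf_Mv(P_{M,-})-\sup_Mv(P_{M,+})\ \ge\ \frac{p\Delta}{2m}\ \ge\ \frac{q(1)^{2K}}{4b^2K^2}\ \ge\ e^{-Ck}.\tag{9}$$

### A.3 No local protocol detects the sign

Additional users can only help, so we may assume $\tilde n\ge m$. Then $\log^3m\le L\le m$. Choose
$$k=\lceil C_0\log m/\log L\rceil,\qquad C_0=\max(k_0,96),\qquad w=3\tilde n .$$
For large $m$,
$$128\sqrt w/N\le C\log m/\sqrt L\le CL^{-1/6}\le L^{-1/8},$$
and $L^{-k/8}\le m^{-12}$. So Lemma A.2 applies, and $e^{-\tilde n/2}\le\tau\le m^{-3}$.

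Let $M$ be Haar, fix $\xi=\pm1$, and let $\mathbb T_{M,\xi}$ be the law of the transcript under $P_{M,\xi}$. Given the history before user $i$, let $\bar Q$ be the law of the message when $(A,Y)\sim\lambda_0$ and the input is $X(U_{A,Y})$. Put
$$f_z(A,Y)=\frac{dQ_i(\cdot\mid X(U_{A,Y}))}{d\bar Q}(z)-1,$$
taking a jointly measurable version. Given the history, neither $\bar Q$ nor $f_z$ depends on $M$.

The laws $P_{M,\xi}$ and $P_{M,0}$ share their point mass. The chain rule, joint convexity and the bound $\mathrm{KL}\le\chi^2$ give
$$\mathbb E_M\,\mathrm{KL}(\mathbb T_{M,\xi}\,\|\,\mathbb T_{M,0})\le\sum_{i=1}^n\mathbb E\int(\lambda_{M,\xi}f_z-\lambda_0f_z)^2\,\bar Q(dz).\tag{10}$$
On the right, $M$ is Haar and the history is generated under $P_{M,\xi}$.

Write $f_z=f_z'+f_z''$, where $f_z'=f_z\mathbf 1\{|f_z|\le\mu\tau^{-1/2}\}$. By (1), $\int(f_z'')^2\,d\bar Q\le C\mu^2\tau$ at every $(A,Y)$. So $f''_z$ contributes at most $C\mu^2\tau$ to each term of (10).

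For $f_z'$, call the triple $(M,\text{history},z)$ bad if $|\lambda_{M,\xi}f_z'-\lambda_0f_z'|>2\mu\tau^{1/2}$. Consider a reference law in which all earlier users hold $I$, the message $z$ is drawn from $\bar Q$, and $M$ is independent of both. By Lemma A.2, bad triples have reference probability at most $2e^{-3\tilde n}$.

Applying (1) at each earlier step shows that the likelihood ratio of the actual law to the reference law has second moment at most $e^{\tilde n}$. By Cauchy–Schwarz, bad triples have actual probability at most $2e^{-\tilde n}\le2\tau^2$. The difference never exceeds $2\mu\tau^{-1/2}$, so $f'_z$ also contributes at most $C\mu^2\tau$.

Therefore (10) is at most $C\tilde n\tau\le C/m$. By Pinsker's inequality and the triangle inequality,
$$\mathrm{TV}\big(\mathbb E_M\mathbb T_{M,+},\ \mathbb E_M\mathbb T_{M,-}\big)\le Cm^{-1/2}.$$

Together with (9), Le Cam's method gives $\mathcal R\ge ce^{-Ck}$. Under the first mixture, an interval with coverage $1-\alpha$ meets both of the separated sets of values in (9) with probability at least $1-2\alpha-Cm^{-1/2}$. This proves Theorem 1 on $S_m^+$.

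*The rotation group.* Replace $U^\top$ by $-U^\top$ in the definition of $X(U)$. The blocks now have trace $2(\cos^2b+\sin^2b\cos\omega)$, so (6) holds with
$$\phi(\omega)=8\arcsin^2\{\sin b\,\sin(\omega/2)\}=4\sum_{j\ge1}\frac{\{2\sin b\,\sin(\omega/2)\}^{2j}}{j^2\binom{2j}j}.$$
The $l$th Fourier coefficient of $\{2\sin(\omega/2)\}^{2j}$ is $(-1)^l\binom{2j}{j-l}$ for $l\le j$, and zero for $l>j$. All terms of the sum in (8) therefore have the same sign, and $|\hat\phi(K)|\ge4K^{-2}(\sin^2b/4)^K$. Exchanging the labels $\pm$ if necessary gives (9) with a different $C$. The rest of the proof is unchanged. ∎

## Appendix B. Proofs of the upper bounds

### B.1 Complex Gaussian noise

**Lemma B.1.** Let $\Xi_1,\dots,\Xi_J$ be independent, with $\Xi_j/\sigma_j$ standard Gaussian in $\mathrm{Sym}_{\mathbb C}$. Let $\Omega=\{\|\Xi_j\|\le t_j\text{ for all }j\}$ with $t_j>0$. If $f$ is holomorphic near $\Omega$, then
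$$\mathbb E\big[|f(\Xi)-f(0)|^2\mid\Omega\big]\le2\sum_j\sigma_j^2\,\mathbb E\big[\|D_jf\|_F^2\mid\Omega\big],$$
where $D_jf$ is the derivative in $\Xi_j$. Also $\mathbb P\{\|\Xi_j\|>2\sigma_j(\sqrt{2m}+u)\}\le2e^{-u^2/2}$ for $u\ge0$.

*Proof.* The conditional law is invariant under $\Xi\mapsto e^{i\theta}\Xi$, and $z\mapsto f(z\Xi)$ is holomorphic on the closed unit disc. The mean value property gives $\mathbb E[f\mid\Omega]=f(0)$. A Gaussian measure conditioned on a convex set retains its Poincaré inequality (Brascamp and Lieb, 1976). Apply that inequality to the real and imaginary parts of $f$. The tail bound is the usual one for Gaussian symmetric matrices, applied to both parts of $\Xi_j$. ∎

### B.2 Stability of the iteration

Let $\mathcal K$ be the set of real symmetric matrices with spectrum in $[e^{-b-1},e^{b+1}]$. Let $\mathcal U$ be its open $\delta_0$-neighbourhood in $\mathrm{Sym}_{\mathbb C}$ for the operator norm. This set is convex.

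The matrix $S^{-1}X$ is similar to $X^{1/2}S^{-1}X^{1/2}$. For small $\delta_0=\delta_0(b)$ and $(S,X)\in\mathcal U\times\mathcal X_m$, its spectrum therefore lies inside a fixed contour in the right half-plane, on which the resolvent is bounded by $C$. So $G$ and $\psi$ are holomorphic on $\mathcal U$, and $G$ is symmetric.

The derivatives are contour integrals of products in which all factors other than the directions are bounded in operator norm. Thus $\|G\|$ and $|\psi|$ are at most some $B=B(b)$. Moreover, with $\|\cdot\|_*$ denoting either of our two norms,
$$\begin{gathered}\|DG[H]\|_*\le C\|H\|_*,\qquad\|D^2G[H,H']\|_*\le C\|H\|\,\|H'\|_*,\\ |D^2\psi[H,H']|\le C\|H\|_F\|H'\|_F/m .\end{gathered}\tag{11}$$

Write $\bar G$ and $\bar\psi$ for the means over $X\sim P$. Then $\bar G(\eta)=0$, $\bar\psi(\eta)=v$ and $D\bar\psi(\eta)=0$. Consequently, on $\mathcal U$,
$$|\bar\psi(S)-v|\le C\|S-\eta\|_F^2/m,\qquad\|D\bar\psi(S)\|_F\le C\|S-\eta\|_F/m.\tag{12}$$
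Put $T(S)=S+h\bar G(S)$.

**Lemma B.2.** There are $h,\varepsilon_0,j_0$ depending only on $b$ with the following property. For every $P$ there are a convex set $\mathcal B$ with $\eta\in\mathcal B\subset\mathcal U$, and a norm $\|\cdot\|_\eta$ within a factor $C$ of $\|\cdot\|_F$, such that:

(a) on $\mathcal B$, the derivative $DT$ has norm at most $1-h/4$ for $\|\cdot\|_\eta$;

(b) if $S_0=I$ and $S_j=T(S_{j-1})+he_j$ with $e_j\in\mathrm{Sym}_{\mathbb C}$ and $\|e_j\|\le\varepsilon_0$, then $S_j\in\mathcal U$ for all $j$, and $S_j\in\mathcal B$ for $j\ge j_0$.

*Proof.* Let
$$T_0(S)=\mathbb E\,S(S^{-1}X)^h=\mathbb E\,X^{1/2}(X^{-1/2}SX^{-1/2})^{1-h}X^{1/2}.$$
On the contour, $z^h=1+h\log z+O(h^2)$. Hence $T-T_0$ and its derivative are $O(h^2)$ on $\mathcal K$ for the operator norm. By the Löwner–Heinz inequality $T_0$ is monotone, and it is homogeneous of degree $1-h$.

*Near $\eta$.* The linear map $DT_0(\eta)$ preserves positivity and sends $\eta$ to $(1-h)T_0(\eta)=(1-h)\eta+O(h^2)$. For small $h$, the map $DT(\eta)$ therefore has norm at most $1-h/2$ for $|H|_\eta:=\|\eta^{-1/2}H\eta^{-1/2}\|$ on real symmetric $H$. Extend $|\cdot|_\eta$ to $\mathrm{Sym}_{\mathbb C}$ as the maximum over the real and imaginary parts. The bound persists.

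At the critical point $\eta$ we have $DT(\eta)=\mathrm{Id}-\frac h2\operatorname{Hess}F(\eta)$. This is self-adjoint for $\|H\|_\eta:=\|\eta^{-1/2}H\eta^{-1/2}\|_F$. Its norm for $\|\cdot\|_\eta$ is thus its spectral radius, which is also at most $1-h/2$.

By (11), there is $\delta>0$, independent of $h$, such that $DT$ has norm at most $1-h/4$ in both norms on $\mathcal B=\{S:|S-\eta|_\eta\le\delta\}\subset\mathcal U$. This proves (a).

*Reaching $\mathcal B$.* Monotonicity and homogeneity make $T_0$ a $(1-h)$-contraction for the Thompson metric $d_T(S,S')=\|\log(S^{-1/2}S'S^{-1/2})\|$. Hence, for $S\in\mathcal K$,
$$d_T(T(S),I)\le(1-h)(b+1)+hb+Ch^2,\qquad d_T(T(S),\eta)\le(1-h)d_T(S,\eta)+Ch^2 .$$
Fix $h$ small. The unperturbed orbit of $I$ then stays in $\mathcal K$, and after $j_0=j_0(b)$ steps it satisfies $|S-\eta|_\eta\le\delta/2$.

Since $T$ is Lipschitz on $\mathcal U$, for small $\varepsilon_0$ the perturbed orbit stays in $\mathcal U$ up to time $j_0$ and is then in $\mathcal B$. It remains there provided $(1-h/4)\delta+Ch\varepsilon_0\le\delta$, which holds for small $\varepsilon_0$. ∎

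### B.3 Proof of Theorem 2

Let $\theta=1-h/8$, and choose $J=\lceil C\log\tilde n\rceil\ge j_0$ with $\theta^J\le1/\tilde n$. Let $\hat G_j$ be the average of $G(\cdot,X_i)$ over batch $j$, and put $T_j(S)=S+h\hat G_j(S)$. Until a reset occurs,
$$S_j=T_j(S_{j-1})+h\Xi_j .$$
The averaged noises $\Xi_j$ are independent of the data and are as in Lemma B.1, with $\sigma_j^2=\sigma^2\le CmJ/\tilde n$.

*Good events.* Let $\Omega=\{\max_j\|\Xi_j\|\le\varepsilon_0/2\}$. Let $\mathcal G$ be the event that, for all $j$, all $S\in\mathcal U$ and all $H$,
$$\|\hat G_j(S)-\bar G(S)\|\le\varepsilon_0/2,\qquad\|D\hat G_j(S)[H]-D\bar G(S)[H]\|_F\le\varepsilon_0\|H\|_F.$$
For unit vectors $x,y$ and matrices $H,H'$ of unit Frobenius norm, consider the scalars $x^*G(S,X)y$ and $\langle H',DG(S,X)[H]\rangle$. By (11), they are bounded and Lipschitz in all their parameters, with $S$ measured in operator norm. At any fixed accuracy these parameters have a net of size $e^{Cm^2}$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le Je^{Cm^2-cn_b}$.

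The hypothesis $\tilde n\ge Cm^2\log\tilde n$ makes $n_b/m^2$ large and $\sigma\sqrt m$ small. By Lemma B.1,
$$\mathbb P(\Omega^c)\le2Je^{-c/\sigma^2}\le2Je^{-c\sqrt{\tilde n/J}}.$$
Thus $\mathbb P(\mathcal G^c)+\mathbb P(\Omega^c)\le C/\tilde n$, and $\mathbb P(\Omega)\ge1/2$.

*Bias and fluctuation.* Fix data in $\mathcal G$. For $\Xi\in\Omega$, Lemma B.2(b) shows that no reset occurs. So $f(\Xi):=\bar\psi(S_J)$ is holomorphic near $\Omega$. Having taken $\varepsilon_0$ small enough, each $DT_j$ has $\|\cdot\|_\eta$-norm at most $\theta$ on $\mathcal B$. Since $T_j(\eta)=\eta+h\hat G_j(\eta)$,
$$\|S_J-\eta\|_F\le C\theta^J\sqrt m+C\sum_{j\le J}\theta^{J-j}\big(\|\hat G_j(\eta)\|_F+\|\Xi_j\|_F\big).\tag{13}$$
The chain rule and (12) give
$$\|D_jf\|_F\le C\theta^{J-j}\|S_J-\eta\|_F/m.\tag{14}$$
We also have $\mathbb E\|\hat G_j(\eta)\|_F^2\le Cm/n_b$ and $\mathbb E[\|\Xi_j\|_F^2\mid\Omega]\le Cm^2\sigma^2$.

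At $\Xi=0$, (12) and (13) yield
$$\mathbb E\big[\mathbf 1_{\mathcal G}|f(0)-v|\big]\le CJ/\tilde n.$$
With the noise present, (13) gives $\mathbb E[\mathbf 1_{\mathcal G}\|S_J-\eta\|_F^2\mid\Omega]\le Cm^3J/\tilde n$. Apply Lemma B.1 conditionally on the data and use (14):
$$\mathbb E\big[\mathbf 1_{\mathcal G}|f(\Xi)-f(0)|^2\mid\Omega\big]\le C\,\frac{\sigma^2}{m^2}\cdot\frac{m^3J}{\tilde n}\le C\Big(\frac{mJ}{\tilde n}\Big)^2 .$$
Since $|\bar\psi(S_J)|\le B$ always,
$$\mathbb E|\bar\psi(S_J)-v|\le CmJ/\tilde n.\tag{15}$$

*The last group.* Given $S_J$, the final $n'$ messages are i.i.d. with mean $\operatorname{Re}\bar\psi(S_J)$ and variance between $4B^2/\mu^2$ and $5B^2/\mu^2$. With (15), this proves the risk bound.

Their standardized fourth moments are bounded by an absolute constant. The Berry–Esseen theorem and Chebyshev's inequality for $\hat s^2$ therefore give a uniform studentized normal limit, centred at $\operatorname{Re}\bar\psi(S_J)$. When $m\log\tilde n/\sqrt{\tilde n}\to0$, (15) shows that this centre is $v+o_{\mathbb P}(\tilde n^{-1/2})$. This proves Theorem 2 and Corollary 2. ∎

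### B.4 Proof of Theorem 3

For real $S\in\mathcal U$,
$$G=S^{1/2}\log(S^{-1/2}XS^{-1/2})S^{1/2},\qquad\psi=m^{-1}\operatorname{tr}\log^2(S^{-1/2}XS^{-1/2}).$$
Replace the square root, inverse square root and logarithm by Weierstrass polynomials on fixed compact intervals. For any $\varepsilon'>0$ this gives polynomial maps $\tilde G,\tilde\psi$ with
$$\|\tilde G-G\|\le\varepsilon',\qquad|\tilde\psi-\psi|\le\varepsilon'$$
for real $S\in\mathcal U$ and $X\in\mathcal X_m$. The degrees and coefficients do not depend on $m$, and $\tilde G$ maps into $\mathrm{Sym}_{\mathbb C}$. Run Algorithm 1 with these maps and a fixed $J$. Let $f(\Xi)$ be the mean of $\tilde\psi(S_J,X)$ over $X\sim P$, where $S_J$ is computed without resets. For fixed data, $f$ is a polynomial in $\Xi$.

*Without noise.* At $\Xi=0$ the iterates are real and satisfy $S_j=T(S_{j-1})+he_j$. While they remain in $\mathcal U$, the term $e_j$ is the sum of an approximation error of norm at most $\varepsilon'$ and a sampling error with mean squared Frobenius norm at most $Cm/n_b$. The latter tends to zero if $\tilde n\ge m^{3/2}$.

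For $\varepsilon'\le\varepsilon_0/2$, Lemma B.2 and (12) give, with probability tending to one uniformly in $P$,
$$|f(0)-v|\le\varepsilon'+C\{(1-h/4)^J+\varepsilon'\}^2 .$$
Fix $J\ge j_0$ and $\varepsilon'$ so that the right side is at most $\varepsilon/2$. From now on constants may also depend on $\varepsilon$.

*With noise.* Put $L=\max(2,m^2/\tilde n)$, and let $D$ bound the degrees. Take $\mathcal U_j=\{\|S\|\le R_j\}$ and $B_j=CR_j^D$, with $R_0=1$. The averaged noise has scale
$$\sigma_j=2B_{j-1}\sqrt{m/n_b}\,/\mu\le CB_{j-1}\sqrt{m/\tilde n}.$$
Set $t_j=6\sigma_j\sqrt m\le CB_{j-1}\sqrt L$ and $R_j=R_{j-1}+B_{j-1}+t_j$. By Lemma B.1, the corresponding event $\Omega$ has probability at least $1-2Je^{-m}$. On $\Omega$ no reset occurs, whatever the data.

Since $J$ and $D$ are fixed, there is $a=a(\varepsilon,b)\ge1$ such that, on $\Omega$,
$$B_j\le L^a,\qquad\sigma_j^2\le L^am/\tilde n,\qquad\|D_jf\|_F^2\le L^a/m .$$
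For the last bound, note that $D\tilde G$ has norm at most $CR_j^D$ for the Frobenius norm on $\mathcal U_j$, and $\|D\tilde\psi\|_F\le CR_J^D/\sqrt m$.

Lemma B.1 now gives $\mathbb E[|f(\Xi)-f(0)|^2\mid\Omega]\le CL^{2a}/\tilde n$. The last group adds variance at most $CL^{2a}/\tilde n$. With $\gamma=1/(2a)$, both tend to zero when $\tilde n\ge m^{2-\gamma}$ and $m\to\infty$. After truncating $\hat v$ to $[0,b^2]$, its risk is at most $\varepsilon$ for large $m$. ∎

### B.5 Proof of Corollary 1

Part (a) follows from Theorems 1 and 3, and part (b) from Theorem 1. The upper bound in (c) follows from Theorem 2.

For the lower bound in (c), the law $(1-p)\delta_I+p\,\delta_{e^bI}$ has $v=b^2p(1-p)$. Compare $p=1/4$ with $p=1/4+u$. By (1), each message contributes divergence at most $\frac43u^2(e^{\mu^2}-1)$. Take $u=c\tilde n^{-1/2}$ and apply Le Cam's method. ∎

### B.6 Proof of Proposition 1

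(a) Let $\hat F_n$ be the sample Fréchet function and $\hat V_n$ its minimum. The minimum is attained in the ball, so $\hat V_n$ has sensitivity at most $4r^2/n$. Add $\mathcal N(0,16r^4/(n\mu)^2)$ to it. The map $\log_\eta$ is 1-Lipschitz and preserves distances from $\eta$, so
$$\hat F_n(\eta)-\Big\|\frac1n\sum_i\log_\eta X_i\Big\|^2\le\hat V_n\le\hat F_n(\eta).$$
The subtracted term has mean $V/n$. The variable $\hat F_n(\eta)$ is an average of i.i.d. terms in $[0,4r^2]$ with mean $V$. This gives the bound.

(b) Put $Y=\log X/(b\sqrt m)$, which lies in the unit Frobenius ball. Then $v/b^2=\mathbb E\|Y\|_F^2-\|\mathbb EY\|_F^2$. Half of the users estimate the first term with the Gaussian mechanism.

For the second term, Krivine's (1979) proof of Grothendieck's inequality gives a random pair of $\{\pm1\}$-valued maps $\alpha,\alpha'$ on the unit ball such that
$$\mathbb E\,\alpha(y)\alpha'(y')=\kappa\langle y,y'\rangle,\qquad\kappa=2\log(1+\sqrt2)/\pi .$$
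Divide the other users into groups of size $2\lceil\mu^{-2}\rceil$, each with an independent public copy of $(\alpha,\alpha')$. One half of a group releases $\alpha(Y_i)+\mathcal N(0,4/\mu^2)$, and the other half does the same with $\alpha'$. The product of the two averages has mean $\kappa\|\mathbb EY\|_F^2$ and bounded variance. There are at least $c\tilde n$ groups once $\tilde n$ exceeds a constant, and otherwise the claim is trivial. ∎
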